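# Divergence radii and the computational cutoff rates of classical-quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutoff rate of a classical channel is the rate above which sequential decoding of a random tree code needs superlinear work. We determine its counterpart for classical-quantum channels with finite-dimensional output. Work is measured by the number of queries to the code, which may be made in superposition. Let $R_\kappa(W,P)$ be the supremum of the rates at which $n$ branches of a random tree code, with branches of rational composition $P$, can be decoded with $n^{\kappa+o(1)}$ queries. We prove that
$$R_\kappa(W,P)=\chi^*_{\frac{2\kappa}{2\kappa+1}}(W,P),\qquad \kappa\ge 1,$$
where $\chi^*_\alpha(W,P)$ is the $P$-weighted sandwiched Rényi divergence radius. The converse holds for every decoder. For classical queries we prove a stronger converse, which determines the cutoff rate of every binary-input channel. This rate is attained without joint measurements, and it is strictly below the customary Petz-type cutoff rate unless the two outputs commute. We also find the exponents of the moments of order below two in guessing with quantum side information and coherent queries, for constant compositions.

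## I. Introduction

A classical-quantum channel $W:\mathcal X\to\mathcal S(\mathcal H)$ assigns a state $W_x$ on a finite-dimensional Hilbert space to each letter $x$, and the state $W_{x_1}\otimes\dots\otimes W_{x_n}$ to a word. At a fixed rate below capacity, one can ask how small the error probability can be made, and how much work the receiver has to do.

For classical channels, the second question is the subject of sequential decoding [2, 15, 20, 27]. The message is a path in a tree whose branches carry random input letters, and the work is the number of branches that the decoder examines. The answer is given by the Rényi mutual informations $I_\alpha$. Decoding $n$ branches takes linear work below the *cutoff rate* $I_{1/2}$, and roughly $n^{\alpha/(1-\alpha)}$ steps at rate $I_\alpha$ for $\alpha\in(1/2,1)$.

For classical-quantum channels, the first question has been settled at high rates in terms of the Petz-type Rényi divergences [9, 11, 22, 26]. The Petz-type quantity of order $1/2$,
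$$-\log\operatorname{Tr}\Big(\sum_xP(x)W_x^{1/2}\Big)^2, \tag{I.1}$$
is known as the quantum cutoff rate [3] (see also [8]), but we know of no theorem relating it to the work of a decoder. The classical algorithms compare many paths with the same received word. A quantum receiver has one copy of the output, and the tests for different paths do not commute.

Csiszár [10] defined generalized cutoff rates through the supporting lines of error exponents. Mosonyi and Ogawa [24] showed that in the strong converse domain of constant composition classical-quantum coding, these are the weighted sandwiched radii $\chi^*_\alpha(W,P)$ with $\alpha>1$. They also proved that these radii are additive for $\alpha\in(1/2,1)$, a range that their coding theorem does not reach.

We show that the radii in this range measure computation. Give the receiver oracle access to a random $q$-ary tree code whose letters are drawn independently from $P$. Let $N^{\rm q}(n)$ be the number of coherent queries needed to decode $n$ branches with bounded error. Our main result is that, for $\log q$ below the Holevo quantity of $P$,
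$$\lim_{n\to\infty}\frac{\log N^{\rm q}(n)}{\log n}=\begin{cases}1,&\log q\le I^*_{2/3}(W,P),\\[1mm] \dfrac{\alpha}{2(1-\alpha)},&\log q=I^*_\alpha(W,P),\quad \alpha\in(2/3,1),\end{cases} \tag{I.2}$$
where $I_\alpha^*$ is the sandwiched Rényi mutual information. For long branches of constant composition, $I_\alpha^*$ is replaced by $\chi_\alpha^*(W,P)$. After optimization over the ensemble, it is replaced by the divergence radius of the channel. Thus the sandwiched divergences govern the work, although the Petz-type divergences govern the error probability. As in the classical theory, only accesses to the code are counted; we make no claim about the number of other gates.

With classical queries, we show that more than $n^{\alpha/(1-\alpha)}$ are needed above $I^*_\alpha(W,P)$, for every $\alpha\in[1/2,1)$. For binary inputs this gives the exact cutoff rate, and shows that (I.1) cannot be reached in that model when the outputs do not commute. We do not determine the classical query exponent for general channels.

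The closest earlier results concern guessing. Arıkan [2] expressed guessing moments through Rényi entropies and deduced the converse for sequential decoding. For a classical prior, his inequality together with Montanaro's quantum search with advice [23] produces the order $2/3$. Guessing with quantum side information and classical queries was studied in [17]. Sandwiched divergences have also appeared recently in the error exponent of universal coding [29]. Our converse uses the adversary method [1]. Our decoder uses the search schedule of [7], amplitude amplification on an unknown input state (as in [16]), and the composition method of [4, 5]. The new ingredients are a construction of adversary projections from the sandwiched divergence, and a tree search with non-commuting path metrics that restores the received state after each step.

Section II collects known facts. Section III derives the properties of the sandwiched quantities that we need. In Section IV we prove (I.2), and then treat classical queries, cutoff rates and guessing. Proofs of the standard algorithmic tools are in the appendices.

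## II. Preliminaries

Logarithms are natural, $d:=\dim\mathcal H$, and input distributions are finitely supported. We write $W_x$ also for the output of a word $x$. Negative powers are taken on the support, and $\{A\ge\lambda\}$ denotes a spectral projection. Throughout,
$$\alpha\in[1/2,1),\qquad s:=\frac{1-\alpha}{\alpha}\in(0,1].$$
The sandwiched Rényi divergence [25, 30] is $D^*_\alpha:=\frac1{\alpha-1}\log Q^*_\alpha$, where $Q^*_\alpha(\varrho\|\sigma):=\operatorname{Tr}(\sigma^{s/2}\varrho\,\sigma^{s/2})^\alpha$. The associated information quantities are
$$I^*_\alpha(W,P):=\min_\sigma\frac1{\alpha-1}\log\sum_xP(x)Q^*_\alpha(W_x\|\sigma),$$
$$\chi^*_\alpha(W,P):=\min_\sigma\sum_xP(x)D^*_\alpha(W_x\|\sigma),\qquad \chi^*_\alpha(W):=\min_\sigma\sup_xD^*_\alpha(W_x\|\sigma),$$
with minima over states. We use the following facts.

**(a)** $Q^*_\alpha$ is multiplicative on tensor products, jointly concave, and increasing in $\sigma$. It does not decrease under quantum channels [13, 25].

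**(b)** For $\alpha\in(1/2,1)$, both $I_\alpha^*(W,P)$ and $\chi^*_\alpha(W,P)$ are multiplied by $b$ when $(W,P)$ is replaced by $(W^{\otimes b},P^{\otimes b})$. Both have supremum $\chi_\alpha^*(W)$ over $P$ [19, 24].

**(c)** As $\alpha\nearrow1$, $I^*_\alpha(W,P)$ tends to the Holevo quantity $\chi(W,P)$, and $\alpha\mapsto\log Q^*_\alpha$ is convex [19]. By convexity, $s\mapsto sI^*_{1/(1+s)}(W,P)$ is an infimum of concave functions, and it vanishes at $0$. Hence $I^*_\alpha(W,P)$ is continuous and non-decreasing on $(1/2,1)$, and strictly increasing while it is below $\chi(W,P)$.

**(d)** Put $v_b:=(b+1)^{d^2}$. There is an invertible symmetric (i.e., permutation-invariant) state $\sigma_{u,b}$ on $\mathcal H^{\otimes b}$ that commutes with all symmetric operators, has at most $v_b$ distinct eigenvalues, and satisfies $\tau\le v_b\sigma_{u,b}$ for every symmetric state $\tau$ [18, 19].

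**(e)** Let $X_i$ be independent random $D\times D$ matrices with $0\le X_i\le rI$ and $\|\sum_i\mathbb EX_i\|\le\mu$. Then for $\eta\in(0,1]$ [28],
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|>(1+\eta)\mu\Big]\le De^{-\eta^2\mu/(3r)}.$$

We also need two algorithmic tools, both proved in Appendix A. Let $K$ be an isometry, and let $\Theta$ be a projection with $A:=K^*\Theta K\le I/2$. The *search* for $(K,\Theta)$ runs in time slots. It applies $K$ in the first slot. Then, in round $i=0,1,\dots$, it makes five trials of $2^i$ slots each. A trial draws $g$ uniformly from $\{0,\dots,2^i-1\}$, applies $(2KK^*-I)(I-2\Theta)$ in each of its first $g$ slots, and measures $\Theta$ in its last slot. The search stops when $\Theta$ accepts. Let $\tau$ be the number of slots used.

**Lemma II.1** (cf. [7]). *Let the input be a unit vector $v\perp\ker A$.*

1. *$\mathbb E\tau^p\le C\langle v,A^{-p/2}v\rangle$ for $0<p\le2$, with an absolute constant $C$.*
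2. *Immediately before and after each use of $\Theta$, the unnormalized vector belonging to a record $r$ of random choices and outcomes has the form $\Theta Kf_r(A)v+(I-\Theta)Kg_r(A)v$. The functions $f_r,g_r$ do not depend on $K,\Theta,v$, and $\sum_r\|g_r(A)v\|^2\le2$.*

Let $U$ be a unitary circuit with controlled queries. Its *query weight* $w(\psi)$ on an input vector $\psi$ is the sum, over all queries, of the squared norm of the component in which the control is on.

**Lemma II.2** ([4, 5]). *For every such $U$ and $T\in\mathbb N$ there is a circuit with $T$ queries that, for every oracle and every $\psi$, outputs a vector within distance $2\sqrt{w(\psi)/T}$ of $U\psi$, the latter with the additional registers in a fixed state.*

## III. Divergence radii of order below one

### A. Operator-valued decoding metrics

The operators in the next lemma play the role of likelihood ratios. They are obtained by the pinching technique of [19, 24].

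**Lemma III.1.** *Let $x$ have a permutation-invariant distribution $\mu$ on $\mathcal X^b$. There are $\omega_x\ge0$ with $\operatorname{supp}W_x\subseteq\operatorname{supp}\omega_x$ such that*
$$\mathbb E\,\omega_x\le I,\qquad \mathbb E\operatorname{Tr}W_x\omega_x^{-s}\le v_b^{2s}\,e^{-sI^*_\alpha(W^{\otimes b},\mu)}.$$

*Proof.* Let $\sigma:=\sigma_{u,b}$, let $\hat W_x$ be the pinching of $W_x$ by $\sigma$, and put $Y:=\mathbb E\hat W_x^\alpha$ and $\hat Q:=\operatorname{Tr}Y\sigma^{1-\alpha}$. The operator $Y\sigma^{1-\alpha}/\hat Q$ is a symmetric state, so it is at most $v_b\sigma$. Hence
$$\omega_x:=\hat W_x^\alpha\sigma^{-\alpha}/(v_b\hat Q)$$
satisfies $\mathbb E\omega_x\le I$. The support condition follows from $W_x\le v_b\hat W_x$. Since $\omega_x$ commutes with $\sigma$ and $\alpha s=1-\alpha$,
$$\mathbb E\operatorname{Tr}W_x\omega_x^{-s}=\mathbb E\operatorname{Tr}\hat W_x\omega_x^{-s}=v_b^s\hat Q^{1/\alpha}.$$
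The pinching is a uniform average of at most $v_b$ conjugations by unitaries commuting with $\sigma$. Subadditivity of $X\mapsto\operatorname{Tr}X^\alpha$ gives $\hat Q\le v_b^{1-\alpha}\mathbb EQ^*_\alpha(W_x\|\sigma)$, which proves the claim. $\square$

### B. Hard subspaces

Given words $x(1),\dots,x(M)\in\mathcal X^k$, purify both the uniformly random index and the output:
$$\psi:=M^{-1/2}\sum_a|a\rangle\otimes\big|W_{x(a)}^{1/2}\big\rangle .$$
Here $|W^{1/2}\rangle$ is the canonical purification. The index register and the purifying system together form the *reference*. Write $\Pi_a:=|a\rangle\langle a|\otimes I$. Above the rate $I_\alpha^*$, a non-negligible part of $\psi$ lies in a subspace of the reference in which the index is very uncertain.

**Lemma III.2.** *Let $q\ge2$ be an integer with $\log q>I^*_\alpha(W,P)$. There are $k_0\in\mathbb N$, $\varepsilon_0\in(0,1)$ and $L_0>1$, with $\varepsilon_0L_0^s>1$, such that the following holds for all $t\in\mathbb N$. Let $k=tk_0$ and $M=q^k$, and let each $x(a)$ have distribution $P^{\otimes k}$, with arbitrary dependence between them. Then there is a projection $H$ on the reference, depending on the words, with*
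$$\max_a\|H\Pi_a\|^2\le 2L_0^{-t},\qquad \mathbb E\|H\psi\|^2\ge\varepsilon_0^t .$$

*Proof.* Put $\beta:=I^*_\alpha(W,P)$, and let $\sigma$ attain it. The state $\sigma^{\otimes k_0}$ has at most $(k_0+1)^d$ eigenspaces, and its eigenvalue on an eigenspace of dimension $D$ is at most $1/D$. Applying (a) to the pinching by $\sigma^{\otimes k_0}$, we find an eigenprojection $E$, of rank $D$, with
$$D^{\alpha-1}\,\mathbb E\operatorname{Tr}(EW_xE)^\alpha\ge\theta:=(k_0+1)^{-d}e^{-(1-\alpha)k_0\beta},\qquad x\sim P^{\otimes k_0}.$$
Let $r(\lambda):=\mathbb E\operatorname{Tr}\{EW_xE\ge\lambda\}\le D$. The left side equals $D^{\alpha-1}\int_0^1\alpha\lambda^{\alpha-1}r(\lambda)\,d\lambda$. The range $\lambda\le\lambda_0:=(\theta/2)^{1/\alpha}/D$ contributes at most $\theta/2$, and $\log(1/\lambda_0)=O(k_0)$. So for some $\lambda$, with $r:=r(\lambda)$, we have $D^{\alpha-1}\lambda^\alpha r\ge\theta/O(k_0)$. Set
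$$\varepsilon_0:=\lambda r/2\le1/2,\qquad L_0:=q^{k_0}r/D .$$
Then
$$2\varepsilon_0L_0^s=q^{sk_0}\big(D^{\alpha-1}\lambda^\alpha r\big)^{1/\alpha}\ge e^{sk_0(\log q-\beta)}/\operatorname{poly}(k_0).$$
Fix $k_0$ so large that this exceeds $2$.

For $x\in\mathcal X^{k_0}$ let $F_x:=\{EW_xE\ge\lambda\}$ and $V_x:=W_x^{1/2}F_x(EW_xE)^{-1/2}$. Extend both to words of length $tk_0$ by tensor products. Then
$$V_x^*V_x=F_x\le E^{\otimes t},\qquad E^{\otimes t}W_x^{1/2}V_x\ge\lambda^{t/2}F_x,\qquad\mathbb E\operatorname{Tr}F_x=r^t. \tag{III.1}$$
Regard $\psi$ as the Hilbert–Schmidt operator $M^{-1/2}\sum_a\langle a|\otimes W^{1/2}_{x(a)}$. Operators on the reference then act by right multiplication, up to a transposition that fixes every $\Pi_a$. Define
$$V:=\sum_a|a\rangle\otimes V_{x(a)},\quad S:=V^*V=\sum_aF_{x(a)},\quad G:=\{S\ge L_0^t/2\},\quad H:=VS^{-1}GV^*.$$
The operator $H$ is a projection, and $\|\Pi_aH\Pi_a\|\le\|S^{-1}G\|\le2L_0^{-t}$. Since $HVG=VG$ and $G\le E^{\otimes t}$, Cauchy–Schwarz and (III.1) give
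$$\|\psi H\|_2(\operatorname{Tr}GS)^{1/2}\ge\operatorname{Tr}\psi VG\ge(\lambda^t/M)^{1/2}\operatorname{Tr}GS .$$
Therefore $\|\psi H\|_2^2\ge(\lambda^t/M)\operatorname{Tr}GS\ge(\lambda^t/M)(\operatorname{Tr}S-D^tL_0^t/2)$. The expectation of the last expression is $(\lambda r)^t/2\ge\varepsilon_0^t$. $\square$

### C. Constant compositions

Let $P$ have rational values. For $b$ such that $bP$ is integer-valued, let $U_b$ be the uniform distribution on the words of length $b$ and type $P$. Limits involving $U_b$ are taken along such $b$.

**Lemma III.3.** *For $\alpha\in(1/2,1)$, the quantity $I_b:=I^*_\alpha(W^{\otimes b},U_b)$ satisfies $I_b\le b\chi^*_\alpha(W,P)$ and $I_b/b\to\chi^*_\alpha(W,P)$.*

*Proof.* The inequality follows by restricting the minimum to states $\sigma^{\otimes b}$. By concavity, $I_b$ is attained at a symmetric state $\sigma_b$, and then $D^*_\alpha(W_x\|\sigma_b)=I_b$ for every $x$ of type $P$.

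Fix $\eta\in(0,1)$ and put $b':=\lfloor(1-\eta)b\rfloor$. Let $\sigma'$ be the equal mixture of the $b'$-site marginal of $\sigma_b$ and the maximally mixed state. With probability tending to one, $x'\sim P^{\otimes b'}$ extends to a word of length $b$ and type $P$. In that case (a) gives $D^*_\alpha(W_{x'}\|\sigma')\le I_b+\log2$. In all cases the divergence is at most $b\log d+\log2$. By (b),
$$b'\chi^*_\alpha(W,P)\le\mathbb ED^*_\alpha(W_{x'}\|\sigma')\le I_b+o(b).$$
Now let $\eta\searrow0$. $\square$

## IV. The complexity of decoding random tree codes

### A. The main result

Fix $q\ge2$ and put $n':=n+\lceil(\log n)^2\rceil$. A *random tree code* gives each string $u$ over $[q]$ of length $1,\dots,n'$ an independent label $c(u)\sim P$. The message $m$ is uniform on $[q]^{n'}$, and $m^\ell$ denotes its prefix of length $\ell$. The receiver holds one copy of
$$W_{c(m^1)}\otimes\dots\otimes W_{c(m^{n'})}$$
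and has to output $m^n$. The last $n'-n$ digits are padding.

A decoder knows $W,P,q,n$. It has access to $c$ through controlled applications of $|u,y\rangle\mapsto|u,y\oplus c(u)\rangle$, with labels written as bit strings. It may query any node, and may perform arbitrary operations independent of $c$ between queries. A query is *classical* if $u$ and the answer are classical data. The success probability $P_{\rm s}$ is averaged over $c$ and $m$. Let $N^{\rm q}(n)$ be the least worst-case number of queries that achieves $P_{\rm s}\ge2/3$, and let $N^{\rm cl}(n)$ be the same for classical queries.

**Theorem IV.1.** *Let $\alpha\in[2/3,1)$ and $\kappa:=\frac{\alpha}{2(1-\alpha)}=\frac1{2s}$.*

1. *If $\log q<I^*_\alpha(W,P)$, there are decoders with $n^{\kappa+o(1)}$ queries and $P_{\rm s}\to1$.*
2. *If $\log q>I^*_\alpha(W,P)$, there is a $\delta>0$ such that $P_{\rm s}\to0$ for all decoders with at most $n^{\kappa+\delta}$ queries.*

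*Moreover, (I.2) holds whenever $\log q<\chi(W,P)$.*

The two parts are Propositions IV.4 and IV.2. The last assertion follows from them, fact (c), and the linear lower bound of Lemma IV.3.

### B. Optimality

**Proposition IV.2.** *Let $\alpha\in[1/2,1)$ and $\log q>I^*_\alpha(W,P)$. For some $\delta>0$, all decoders with at most $n^{1/(2s)+\delta}$ queries have $P_{\rm s}\to0$.*

*Proof.* Take $k_0,\varepsilon_0,L_0$ from Lemma III.2. Since $\varepsilon_0L_0^s>1$, there is a $\vartheta>0$ with $\vartheta\log(1/\varepsilon_0)<1$ and $\vartheta\log L_0>1/s$. Put $t:=\lceil\vartheta\log n\rceil$ and $k:=tk_0$. For some $\delta>0$ and all large $n$,
$$\varepsilon:=\varepsilon_0^t\ge n^{-1+3\delta},\qquad L:=L_0^t\ge n^{1/s+3\delta}. \tag{IV.1}$$
Let $h:=\lceil\log_qn\rceil$. Within the first $n$ levels, form $J:=\lfloor n/(k+h)\rfloor$ cons'ecutive periods. Period $j$ starts after level $\ell_j:=(j-1)(k+h)$, and consists of a *block* of $k$ levels followed by $h$ *gap* levels. All levels after the last period also count as gap levels.

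*Reduction to prefix queries.* Draw a full tree $c_0$, trees $c_1,\dots,c_J$ of depth $k$, and letters $y_\ell$, with all entries independent and distributed as $P$. Call this collection $\xi$. Given $m$, set
$$c(u):=\begin{cases}c_j(u'),&u=(m^{\ell_j},u'),\ \ 1\le|u'|\le k,\\ y_\ell,&u=m^\ell,\ \ \ell\text{ a gap level},\\ c_0(u),&\text{otherwise.}\end{cases} \tag{IV.2}$$
For each $m$ the labels are independent with law $P$, so $(c,m)$ has the correct distribution.

Fix $\xi$. The answer at $u$ depends on $m$ only through whether $m$ starts with a certain string $p(u)$. This string is $u^{\ell_j}$ if $u$ ends in block $j$, and $u$ itself otherwise. In particular, $p(u)$ never ends inside a block. The output in block $j$ depends only on the digits of $m$ in that block. The outputs at gap levels do not depend on $m$.

*The progress measure.* Purify the message, the outputs and the decoder. The initial vector $\Psi_0$ is a tensor product. Block $j$ contributes a vector $\psi_j$ as in Lemma III.2, with its projection $H_j$. The gap digits of period $j$ contribute a uniform superposition $\phi_j$. Define commuting projections on the reference by
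$$\Gamma_j:=H_j\otimes|\phi_j\rangle\langle\phi_j|,\qquad\Omega_i:=\prod_{j\le i}(I-\Gamma_j),\qquad\Omega:=\Omega_J .$$
The trees $c_j$ are independent, so
$$\mathbb E_\xi\|\Omega\Psi_0\|^2\le e^{-J\varepsilon}\to0. \tag{IV.3}$$

Let $\Pi_p$ project onto the messages with prefix $p$, where $p$ does not end inside a block. Let $i$ be the last period that $p$ meets. Then $\|\Gamma_i\Pi_p\|^2\le2/L$. For $j<i$ the gap digits are fixed too, so $\|\Gamma_j\Pi_p\|^2\le2q^{-h}/L$. Since $I-\Omega_i\le\sum_{j\le i}\Gamma_j$ and $J\le q^h$,
$$\|(I-\Omega_i)\Pi_p\|\le2/\sqrt L. \tag{IV.4}$$
The remaining factors of $\Omega$ commute with $\Pi_p$, and $\|[E,F]\|\le\|EF\|$ for any two projections. Hence $\|[\Omega,\Pi_p]\|\le2/\sqrt L$.

The oracle is a direct sum over $u$ of operators $I\otimes O_u+\Pi_{p(u)}\otimes(O_u'-O_u)$, with unitaries $O_u,O_u'$. Its commutator with $\Omega$ therefore has norm at most $4/\sqrt L$. All other operations of the decoder commute with $\Omega$. After $T$ queries,
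$$\|\Omega\Psi_T\|\le\|\Omega\Psi_0\|+4T/\sqrt L .$$
Success is the projection $\Sigma:=\sum_{p\in[q]^n}\Pi_p\otimes|p\rangle\langle p|$, whose second factor acts on the output register. By (IV.4), $\|\Sigma(I-\Omega)\|\le2/\sqrt L$. Averaging $\|\Sigma\Psi_T\|^2$ over $\xi$ gives
$$P_{\rm s}\le2e^{-J\varepsilon}+2(4T+2)^2/L,$$
and (IV.1) completes the proof. $\square$

**Lemma IV.3.** *Every decoder with $T$ queries satisfies $nP_{\rm s}\le5T+8$.*

*Proof.* Use (IV.2) with every level a gap level. Let $\Phi_\ell$ project onto the uniform superposition of digits $\ell,\dots,n$, and let $\Phi:=\sum_{\ell=1}^n\Phi_\ell$. Its initial expectation is $n$.

For a prefix $p$ put $i:=\min\{|p|,n\}$. If $\ell>i$, then $\Phi_\ell$ commutes with $\Pi_p$; otherwise $\|\Phi_\ell\Pi_p\|=q^{-(i-\ell+1)/2}$. Thus a query changes the expectation of $\Phi$ by at most $2\sum_{r\ge1}q^{-r/2}<5$. At the end,
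$$\|\Phi_\ell\Psi_T\|\le\|(I-\Sigma)\Psi_T\|+q^{-(n-\ell+1)/2}.$$
So the final expectation, averaged over $\xi$, is at most $n(1-P_{\rm s})+8$. $\square$

### C. Achievability

The decoder advances through the tree in short stages. At each stage it coherently samples a path through a look-ahead window, and amplifies the paths of large metric. It copies the first stage of the result, and then reverses the search to restore the received state. The cost of a step depends on this state, and Lemma II.2 lets us avoid paying the worst-case cost at every step.

**Proposition IV.4.** *Let $\alpha\in[2/3,1)$ and $\log q<I^*_\alpha(W,P)$. There are decoders with $n^{1/(2s)+o(1)}$ queries and $P_{\rm s}\to1$.*

*Proof.* Fix the message. Expectations below are over the code, and also over the measurement outcomes where these are introduced.

*Step 1: the metric.* Apply Lemma III.1 to $P^{\otimes b_0}$, and put $q_0:=q^{b_0}$ and $z_x:=\omega_x/(2q_0)$. By (b), for a large enough constant $b_0$,
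$$q_0\,\mathbb Ez_x\le I/2,\qquad\mathbb E\operatorname{Tr}W_xz_x^{-s}\le1/2. \tag{IV.5}$$
Merge every $b_0$ consecutive levels. This gives a $q_0$-ary tree whose edges carry operators $z_x$. Sibling edges may be dependent, but the families of edges leaving different nodes are independent. The operators along one path act on different tensor factors, so they commute.

Let $b:=\lceil(\log n)^{2/3}\rceil$. A *stage* consists of $b$ merged levels. Let $w$ be a node at the start of a stage, and let $a$ be a continuation through that stage, with edge operators $z_1,\dots,z_b$. Using the joint functional calculus, define
$$Y_{w,a}:=\min\{I,\ z_b,\ z_{b-1}z_b,\ \dots,\ z_1\cdots z_b\}.$$

*Step 2: normalization.* Call $w$ *regular* if $S:=\sum_aY_{w,a}$ satisfies $\|S\|\le\nu:=3b^4$. We claim that
$$\Pr[w\text{ is not regular}]\le b\,d^{b_0b}e^{-b^2/(3q_0)}=n^{-\omega(1)}. \tag{IV.6}$$
Let $S_\ell$ be the conditional expectation of $S$ given the first $\ell$ merged levels below $w$. Then $S_0\le I$ and $S_b=S$. Group the terms of $S_\ell$ by their ancestor at merged depth $\ell-1$. Given the first $\ell-1$ levels, the groups are independent, and their means sum to $S_{\ell-1}$. Each group is at most $q_0I$, by (IV.5) and $Y_{w,a}\le z_{\ell+1}\cdots z_b$. Apply (e) for $\ell=1,\dots,b$ with $\eta=1/b$ and $\mu=b^4(1+1/b)^{\ell-1}$. This proves (IV.6).

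Put $\Lambda_{w,a}:=Y_{w,a}/(2\nu)$ if $w$ is regular, and $\Lambda_{w,a}:=0$ otherwise. In both cases $\sum_a\Lambda_{w,a}\le I/2$.

*Step 3: the circuit.* There are $J:=\lceil n/(b_0b)\rceil$ decoding steps. Step $j$ starts from the prefix $w$ decoded so far and uses stages $j,\dots,j+b$. For large $n$ these lie within depth $n'$.

The isometry $K$ generates a path $u=(a_0,\dots,a_b)$ through these stages. At each successive node $w'$, it reads all labels in the next stage. It then applies a unitary dilation of the instrument with Kraus operators $\Lambda_{w',a}^{1/2}$, completed by an abort outcome, and erases the labels by querying again. A path $u$ without aborts thus has Kraus operator $\Lambda_u^{1/2}$, where
$$\Lambda_u:=\Lambda_{w,a_0}\otimes\Lambda_{wa_0,a_1}\otimes\dots\otimes\Lambda_{wa_0\dots a_{b-1},a_b}.$$
Let $Z_u$ be the product of the $b^2$ edge operators along $a_1,\dots,a_b$. The acceptance projection is
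$$\Theta:=\sum_{u\text{ without aborts}}|u\rangle\langle u|\otimes\{Z_u\ge1\}.$$
Note that $Z_u$ commutes with $\Lambda_u$. One slot of the search for $(K,\Theta)$ costs at most $\gamma=O(bq_0^b)=n^{o(1)}$ queries.

Step $j$ runs this search for $N$ slots, with $N$ chosen in Step 6. The run is unitary: random choices and outcomes are kept in ancillas, and each slot is controlled on there having been no earlier acceptance. The step then adds $a_0$ to a fresh output register and runs the search backwards. Let $U$ be the product of the $J$ steps.

*Step 4: the typical part of the output.* Let $\Psi$ be the canonical purification of the received state. Suppose, for the analysis only, that the edge operators on the true path were measured. The outcomes would be independent positive variables with $\mathbb Ez^{-s}\le1/2$. The value $Y_i$ of $Y_{w,a}$ on the true path in stage $i$ would satisfy $\mathbb EY_i^{-s}\le\sum_{\ell\ge0}2^{-\ell}=2$. Hence
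$$\lambda_j:=\prod_{i=j}^{j+b}\frac{Y_i}{2\nu}\qquad\text{satisfies}\qquad\mathbb E\lambda_j^{-s}\le(4\nu)^{b+1}=n^{o(1)} .$$
The true path has $Z_u<1$ in a given window with probability at most $2^{-b^2}$.

Consider the event that $Z_u\ge1$ for the true path in every window, and that
$$\sum_j\lambda_j^{-s}\le\Xi:=n(4\nu)^{b+1}\log n .$$
Let $\tilde\Psi$ be the projection of $\Psi$ onto the joint spectral subspace of this event. If some node on the true path is not regular, set $\tilde\Psi:=0$ instead. By Markov's inequality and (IV.6),
$$\mathbb E\|\Psi-\tilde\Psi\|^2\to0. \tag{IV.7}$$
Since $2s\le1$, on this subspace
$$\sum_j\lambda_j^{-1/2}\le\Big(\sum_j\lambda_j^{-s}\Big)^{1/(2s)}\le B:=\Xi^{1/(2s)}=n^{1/(2s)+o(1)} .$$

*Step 5: the ideal search.* Consider step $j$ with the correct prefix $w$. Write $\Theta=\Theta^++\Theta^-$, according to whether $a_0$ is correct or wrong, and put $A_j^\pm:=K^*\Theta^\pm K$. Clearly $A_j^+\le I/2$. If $u$ is the true path, then $A_j^+\ge\Lambda_u\{Z_u\ge1\}$. On the subspace of Step 4, the right side equals $\lambda_j$ when the true nodes are regular.

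For $p\in(0,1]$ and $\eta>0$, the function $y\mapsto(y+\eta)^{-p}$ is operator monotone decreasing. Letting $\eta\searrow0$, we obtain $\tilde\Psi\perp\ker A_j^+$ and
$$\sum_j\langle\tilde\Psi,(A_j^+)^{-1/2}\tilde\Psi\rangle\le B,\qquad\langle\tilde\Psi,(A_j^+)^{-1}\tilde\Psi\rangle\le B^2. \tag{IV.8}$$
The *ideal search* is the search for $(K,\Theta^+)$ on $\tilde\Psi$. It accepts only the correct $a_0$. By Lemma II.1, the part not accepted within $N$ slots has squared norm at most $CB^2/N^2$. The squared norms of the active parts, summed over all slots and all $j$, total at most $CB$.

Let $\mathbb E_j$ average only over the labels strictly below the nodes $wa_0$ with $a_0$ wrong. Neither $A_j^+$ nor $\tilde\Psi$ depends on these labels. Since $\Lambda_u\{Z_u\ge1\}\le Z_u$, (IV.5) gives
$$\mathbb E_jA_j^-\le\zeta I,\qquad\zeta:=q_0^b2^{-b^2}=n^{-\omega(1)} .$$
Let $\varphi$ be the vector of the ideal search just before or after a use of $\Theta^+$. By Lemma II.1(2) and $\Theta^-\Theta^+=0$,
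$$\mathbb E_j\|\Theta^-\varphi\|^2=\sum_r\big\langle g_r(A_j^+)\tilde\Psi,\,(\mathbb E_jA_j^-)\,g_r(A_j^+)\tilde\Psi\big\rangle\le2\zeta. \tag{IV.9}$$

*Step 6: comparison.* Define an ideal evolution as follows. In each step, run the ideal search, write the correct $a_0$ into the output register regardless of the result, and reverse the ideal search. Each ideal step returns the received systems exactly to $\tilde\Psi$.

Compare $U$ with this evolution, one operation at a time, on the ideal vectors. Replacing $\Theta^+$ by $\Theta$ in a reflection or a recorded measurement causes an error of at most $2\|\Theta^-\varphi\|$. There are at most $2nN$ such operations. Each copying of $a_0$ causes an error of at most $2\sqrt CB/N$. Let $\Delta$ be the sum of all these errors. By unitarity, the actual and ideal vectors stay within $\Delta$ of each other. By (IV.9),
$$(\mathbb E\Delta^2)^{1/2}\le2nN\sqrt{8\zeta}+2n\sqrt CB/N .$$
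Choose $N:=\lceil n^3B^2\rceil$. Then $nN\,\mathbb E\Delta^2=O(1)$.

In any slot, the squared norm of the actual active part is at most twice the ideal one plus $2\Delta^2$. The query weight of $U$ therefore satisfies
$$\mathbb E\,w(\tilde\Psi)\le\gamma\,(4CB+4nN\,\mathbb E\Delta^2)=O(\gamma B).$$
Apply Lemma II.2 with $T:=\lceil\gamma B\log n\rceil=n^{1/(2s)+o(1)}$. On input $\Psi$, the resulting circuit outputs a vector within
$$\|\Psi-\tilde\Psi\|+2\sqrt{w(\tilde\Psi)/T}+\Delta$$
of one whose output register holds the correct message. This bound tends to zero in mean square, so $P_{\rm s}\to1$. $\square$

### D. Classical queries

**Theorem IV.5.** *Let $\alpha\in[1/2,1)$ and $\log q>I^*_\alpha(W,P)$. For some $\delta>0$, all decoders with at most $n^{\alpha/(1-\alpha)+\delta}$ classical queries have $P_{\rm s}\to0$, even with arbitrary joint measurements and quantum memory.*

*Proof.* Keep the construction of Proposition IV.2, and fix $\xi$. Treat the final output as one more query, after the $T$ actual ones. A query is a *guess for block $j$* if it starts with $m^{\ell_j}$ and has length at least $\ell_j+k$. Its next $k$ digits are the guessed value. On success, let $G_j$ be the number of guesses for block $j$ up to and including the first correct one. A query can be a wrong guess for at most one block, so $\sum_jG_j\le T+J$.

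Let $E_{m,j,g}$ be the effect operator, on the received systems, of the event that decoding succeeds and $G_j=g$. Fix all digits of $m$ outside block $j$, and let $a$ denote those inside. Until the first correct guess, the oracle agrees with one that equals $c$ up to depth $\ell_j+k$ and $c_0$ beyond. The latter oracle does not depend on $a$. In a run with it, the events "the $g$-th guess is $a$" are disjoint. Hence $\sum_aE_{m,j,g}\le I$.

Put $\hat E_{j,g}:=\sum_m|m\rangle\langle m|\otimes E_{m,j,g}$. Since $H_j\Pi_aH_j\le(2/L)I$, we get
$$H_j\hat E_{j,g}H_j\le(2/L)I .$$
For every $j$, the success operator is $\hat E=\sum_{g=1}^{T+1}\hat E_{j,g}$. Write
$$\Psi_0=\Omega\Psi_0+\sum_j\varphi_j,\qquad\varphi_j:=\Gamma_j\Omega_{j-1}\Psi_0 .$$
The $\varphi_j$ are orthogonal, and $H_j\varphi_j=\varphi_j$. Cauchy–Schwarz with weights $1/g$ and $g$ gives
$$|\langle\varphi_j,\hat E\Psi_0\rangle|^2\le\frac{2(1+\log(T+1))}{L}\,\|\varphi_j\|^2\sum_gg\,\langle\Psi_0,\hat E_{j,g}\Psi_0\rangle .$$
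The last sums add up over $j$ to at most $T+J$. A second application of Cauchy–Schwarz, followed by (IV.3), yields
$$P_{\rm s}\le e^{-J\varepsilon/2}+\sqrt{2(1+\log(T+1))(T+J)/L}.$$
This tends to zero by (IV.1), because $1/s\ge1$. $\square$

In the other direction, the receiver may measure each output and decode classically. Appendix B recalls the proof of the following classical result in our model.

**Lemma IV.6** ([15, 21, 27]). *Let $\mathcal M$ be a measurement on $\mathcal H$ and $\alpha\in[1/2,1)$. If $\log q<I^*_\alpha(\mathcal M\circ W,P)$, then $N^{\rm cl}(n)=O(n^{\alpha/(1-\alpha)})$.*

In particular, the exponent in Theorem IV.5 is tight when the outputs commute.

### E. Generalized computational cutoff rates

Branches of length $b$ are obtained by applying the above to $W^{\otimes b}$, with a label distribution $\mu$ on $\mathcal X^b$. The rate of the ensemble $(b,q,\mu)$ is $(\log q)/b$.

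For $\kappa\ge1$, let $R_\kappa(W)$ be the supremum of the rates of ensembles with $N^{\rm q}(n)\le n^{\kappa+o(1)}$. For rational $P$, define $R_\kappa(W,P)$ in the same way with $\mu=U_b$. Let $R^{\rm cl}(W)$ be the supremum of the rates of ensembles with $N^{\rm cl}(n)\le n^{1+o(1)}$. The supremum of the empty set is taken to be zero.

**Corollary IV.7.** *For every $\kappa\ge1$ and every rational $P$,*
$$R_\kappa(W,P)=\chi^*_{\frac{2\kappa}{2\kappa+1}}(W,P),\qquad R_\kappa(W)=\chi^*_{\frac{2\kappa}{2\kappa+1}}(W).$$

*Proof.* Let $\alpha=2\kappa/(2\kappa+1)$. By Theorem IV.1, the threshold rate for given $b$ and $\mu$ is $I^*_\alpha(W^{\otimes b},\mu)/b$. The integrality of $q$ has no effect as $b\to\infty$. The first identity now follows from Lemma III.3. For the second, tensor power states $\sigma^{\otimes b}$ show that $I^*_\alpha(W^{\otimes b},\mu)\le b\chi^*_\alpha(W)$. By (b), product distributions approach this bound. $\square$

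**Corollary IV.8.** *Let $\mathcal X=\{0,1\}$ and $F:=\|W_0^{1/2}W_1^{1/2}\|_1$. Then*
$$R^{\rm cl}(W)=\log\frac2{1+F},$$
*and every smaller rate is attained by measuring each output separately. The maximum of (I.1) over $P$ is strictly larger unless $W_0$ and $W_1$ commute.*

*Proof.* By Uhlmann's theorem there are purifications with $\langle\psi_0,\psi_1\rangle=F$. Let $\sigma$ be the marginal of the normalized vector $\psi_0+\psi_1$. Then $D^*_{1/2}(W_x\|\sigma)\le\log\frac2{1+F}$ for both $x$. Hence $I^*_{1/2}(W^{\otimes b},\mu)\le b\log\frac2{1+F}$ for all $\mu$, and Theorem IV.5 gives the upper bound.

Conversely, some measurement has outcome distributions with Bhattacharyya coefficient $F$ [14]. With uniform inputs, the resulting classical channel has $I_{1/2}=\log\frac2{1+F}$. Apply Lemma IV.6 to its tensor powers.

Finally, the maximum of (I.1) is the same expression with $F$ replaced by $\operatorname{Tr}W_0^{1/2}W_1^{1/2}$. This trace equals $F$ only if $W_0^{1/2}W_1^{1/2}\ge0$, which forces the states to commute. $\square$

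**Example IV.9.** Take two pure states with overlap $F\in(0,1)$, as in binary phase-shift keying. Their average has spectrum $p=\big(\frac{1+F}2,\frac{1-F}2\big)$. By symmetry and concavity, the center may be taken diagonal in the eigenbasis of the average. Hölder's inequality then gives $\chi^*_\alpha(W)=H_{1/(1-s)}(p)$, where $H_\beta$ is the Rényi entropy. Thus
$$R_\kappa(W)=H_{\frac{2\kappa}{2\kappa-1}}(p),\qquad R^{\rm cl}(W)=H_\infty(p)<R_1(W)=H_2(p).$$
The Petz-type radius of the same order is $H_{1+1/(2\kappa)}(p)$, which exceeds $R_\kappa(W)$ for every $\kappa\ge1$.

### F. Guessing with coherent queries

The next result covers all orders in $(1/2,1)$. A searcher holds one copy of $W_X$, where $X\sim U_b$, and has controlled access to the oracle $I-2|X\rangle\langle X|$. The searcher may stop adaptively, after a random number $T$ of queries, and must output $X$ with probability one.

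**Theorem IV.10.** *For rational $P$ and $s\in(0,1)$,*
$$\lim_{b\to\infty}\frac1b\log\inf\mathbb E(2T+1)^{2s}=s\Big[H(P)-\chi^*_{\frac1{1+s}}(W,P)\Big],$$
*where the infimum is over all strategies and $H(P)$ is the Shannon entropy.*

*Proof.* Let $M=e^{bH(P)+o(b)}$ be the size of the type class. By Lemma III.3, it suffices to show that
$$\Big(\frac{Me^{-I_b}}{1+\log M}\Big)^s\le\inf\mathbb E(2T+1)^{2s}\le C'\big(v_b^2Me^{-I_b}\big)^s \tag{IV.10}$$
for an absolute constant $C'$.

For the upper bound, take $\omega_x$ from Lemma III.1. Let $K$ dilate the instrument with Kraus operators $(\omega_x/2M)^{1/2}$ and an abort outcome, and let $\Theta$ accept the outcome $X$. Then $A=\omega_X/2M$, and each slot costs at most one query. Lemma II.1 with $p=2s$ gives the bound.

For the lower bound, let $E_{x,t}$ be the effect of stopping with output $x$ after exactly $t$ queries to the oracle for $x$. On a fixed input state, the strategy is an ordinary search algorithm. The hybrid argument of [6] shows that its success probabilities within $t$ queries sum over $x$ to at most $(2t+1)^2$. Hence
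$$\sum_x\sum_{t'\le t}E_{x,t'}\le\min\{M,(2t+1)^2\}\,I.$$
For $\eta>0$ put $\Lambda_x:=\eta I+\sum_t(2t+1)^{-2}E_{x,t}$. Then
$$\sum_x\Lambda_x\le\Big(M\eta+\int_0^1\min\{M,1/y\}\,dy\Big)I=(M\eta+1+\log M)I .$$
The operator $I-\sum_tE_{x,t}$ has expectation zero in $W_x$. Operator convexity of $y^{-s}$ therefore gives $\mathbb E\operatorname{Tr}W_X\Lambda_X^{-s}\le\mathbb E(2T+1)^{2s}$. Measuring in the eigenbasis of $\Lambda_x$, and using (a) and Hölder's inequality, we obtain
$$Q^*_\alpha(W_x\|\sigma)\le(\operatorname{Tr}W_x\Lambda_x^{-s})^\alpha(\operatorname{Tr}\sigma\Lambda_x)^{1-\alpha}.$$
Average over $x$, apply Hölder's inequality again, optimize $\sigma$, and let $\eta\searrow0$. This gives (IV.10). $\square$

**Remark IV.11.** With quantum side information, coherent queries can save more than a square root. Consider the locking example of [12], where $W_X$ is uniform over two mutually unbiased bases. Taking $A=W_X/4$ in the above search finds $X$ with $O(1)$ expected queries. The first $\ell$ classical guesses form a list obtained from a single measurement [17]. This list contains $X$ with probability at most
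$$\tfrac12\max_{|\mathcal L|=\ell}\Big\|\sum_{x\in\mathcal L}W_x\Big\|\le\tfrac12\big(1+\ell/\sqrt d\big).$$
Classical guessing therefore needs $\Omega(\sqrt d)$ queries on average.

## Appendix A: Search and composition

*Proof of Lemma II.1.* Let $v$ be a unit eigenvector of $A$ with eigenvalue $a=\sin^2\theta\in(0,1/2]$. The vectors $\Theta Kv/\sqrt a$ and $(I-\Theta)Kv/\sqrt{1-a}$ are orthonormal. They span a plane invariant under $\Theta$ and $KK^*$, on which the search iterate is a rotation by $2\theta$. Orthogonal eigenvectors give orthogonal planes. All amplitudes within a plane depend only on $a$ and the record. This gives the form stated in part 2, and the norm bound follows from $I-A\ge I/2$.

From a real unit vector of the plane, at angle $\phi$, a trial of round $i$ succeeds with probability
$$2^{-i}\sum_{g<2^i}\sin^2(\phi+2g\theta)\ge\frac12-\frac1{2^{i+1}\sin2\theta}.$$
Since $\sin2\theta\ge\sqrt a$, this is at least $1/4$ once $2^i\ge2/\sqrt a$. Let $i_0$ be the first such round. Round $i_0+r$ is reached with probability at most $(3/4)^{5r}$, and it ends after $O(2^{i_0+r})$ slots. As $4(3/4)^5<1$, we get $\mathbb E\tau^2=O(1/a)$. Jensen's inequality and summation over the planes prove part 1. $\square$

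*Proof of Lemma II.2.* Let $\Pi$ project onto the subspace in which the query control is on, let $O$ be the oracle, and let $\psi_t$ be the vector before query $t$. For each $t$, adjoin a copy of $\operatorname{ran}\Pi$ as a direct summand. Let $S$ be the following one-query unitary. It runs $U$ with query $t$ replaced by the exchange of $\operatorname{ran}\Pi$ and its $t$-th copy, and then applies $O$ on all the copies at once. For $v:=\bigoplus_tO\Pi\psi_t$ we have
$$S(\psi\oplus v)=U\psi\oplus v,\qquad\|v\|^2=w(\psi).$$
Split the input into $T$ orthogonal components $\psi/\sqrt T$, using a register in uniform superposition. Apply $S$ to each component in turn, always with the same adjoined summands. If these initially held $v/\sqrt T$, the result would be exactly $U\psi\oplus v/\sqrt T$. Omitting $v/\sqrt T$ from the input and the output causes an error of at most $2\|v\|/\sqrt T$. $\square$

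## Appendix B: The stack decoder

*Proof of Lemma IV.6.* Let $V(y|x)$ be the measured channel, and let $I:=I^*_\alpha(V,P)$. Put
$$\omega(x,y):=\frac{V(y|x)^\alpha}{\sum_{x'}P(x')V(y|x')^\alpha}.$$
Then $\sum_xP(x)\omega(x,y)=1$ for every output of positive probability, and $\mathbb E\,\omega(X,Y)^{-s}=e^{-sI}$ by Sibson's identity. Choose $q<\beta<e^I$, and let $Z_u$ be the product of $\omega/\beta$ along the path $u$. The decoder repeatedly selects the visited, unexpanded node with the largest $Z_u$ and queries its children. It stops when it selects a node of depth $n'$.

Let $\mathcal U_j$ be the set of nodes that leave the true path just after depth $j$. A node $u\in\mathcal U_j$ can be selected only if $Z_u\ge\min_{i>j}Z_{m^i}$. The number $C_j$ of selected nodes in $\mathcal U_j$ thus satisfies
$$C_j\le\sum_{u\in\mathcal U_j}\frac{Z_u}{Z_{m^j}}\cdot\max_{i>j}\frac{Z_{m^j}}{Z_{m^i}} .$$
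Given the true labels and the outputs, the first factor has mean at most $\sum_{\ell\ge1}(q/\beta)^\ell$. The $s$-th moment of the second is at most $\sum_{\ell\ge1}(\beta e^{-I})^{s\ell}$. Hence $\mathbb EC_j^s=O(1)$. It follows that $\sum_jC_j\le(\sum_jC_j^s)^{1/s}=O(n^{1/s})$ with probability at least $9/10$.

Restricting the first sum to nodes of depth $n'$, with $j<n$, bounds the probability of a wrong output by $O(n(q/\beta)^{s(n'-n)})\to0$. Stopping the decoder after $O(n^{1/s})$ queries proves the claim. $\square$
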